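# The Optimal Reward Baseline for On-Line Learning: A 3/2 Law and a Quadratic Speed-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed policy, the average reward is the constant baseline of least variance as the discount factor $\gamma$ tends to 1. We determine what this baseline does for on-line learning, in any uniformly ergodic finite POMDP with a smooth policy class. Let $H=1/(1-\gamma)$. The threshold step size for reliable improvement is $H^{-2}$ with a wrong constant baseline and $H^{-3/2}$ with a running average of the rewards, although the variance would suggest $H^{-1}$. Even so, a running average with the right memory learns in $H^{1+\eta}$ steps, for any $\eta>0$. Reliable learning with a wrong constant takes $H^2$ steps, and *exact* gradient ascent with the running average's step size takes at least $H^{3/2}$. The baseline acts as a floor under the policy's performance, and so turns the noise of the eligibility trace into progress. We find the exponent of the learning time as a function of the baseline's memory, and show that it jumps at the optimal memory.

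## 1 INTRODUCTION

An on-line policy-gradient learner multiplies each reward by an eligibility trace and adds the product to its parameters (Kimura et al., 1995; Baxter et al., 2001). The trace must be long for the bias to be small, and long traces are noisy (Baxter and Bartlett, 2001). Following (Sutton, 1984), it is usual to subtract a baseline from the reward. (Weaver and Tao, 2001) showed that the variance-minimizing constant tends to the average reward as the trace grows longer. They built a running average into the on-line rule, called the result OLGARB, and found in experiments that it learned more dependably.

Their theorem concerns a frozen policy. It leaves open whether the baseline makes learning faster, by how much, and how the average should be maintained. We answer these questions in the same limit, $\gamma\to1$. The answers cannot be read off from the variance. A change in the policy makes the baseline wrong, and a wrong baseline changes the policy. This feedback limits the step size, but below the limit it can improve the policy much faster than the gradient does.

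Most work on baselines holds the policy fixed. (Greensmith et al., 2004) treat state-dependent baselines, (Glynn and Olvera-Cravioto, 2019) treat centered steady-state estimators, and (Han and Hu, 2026) treat score centering. (Chung et al., 2021) and (Mei et al., 2022) showed that variance does not explain the effect of a baseline on learning. Their mechanism is premature commitment to an action, which is already present in bandits with no trace. Recent constant-step results for softmax policies concern bandits and finite horizons (Robertson et al., 2025; Lattimore, 2026).

For the on-line rule, convergence was studied in (Bartlett and Baxter, 2000), and with a learned average reward and a recurrent state in (Marbach and Tsitsiklis, 2001). The asymptotic bias was bounded in (Tadić and Doucet, 2017), and finite-time bounds were given in (Karimi et al., 2019). In these analyses progress comes from the mean update at a frozen policy, so it takes about $1/\alpha$ steps at step size $\alpha$. Our learning times can be shorter than $1/\alpha$ by a power of $H$. We know of no earlier result that determines how the step-size limit or the learning time depends on the baseline as $\gamma\to1$.

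The proofs use the Poisson equation (Benveniste et al., 1990) and perturbed test functions (Kushner, 1984). The drift that we find is a correction of the kind in (Wong and Zakai, 1965). Recursions with multiplicative noise go back to (Kesten, 1973), and (Hodgkinson and Mahoney, 2021) used them to explain heavy tails in optimization. Random search above a rising level is the "great deluge" heuristic of (Dueck, 1993). Here such a search arises without being programmed.

## 2 BACKGROUND

### 2.1 THE LEARNING PROBLEM

A POMDP has finitely many states, observations and actions. The hidden state $X_t$ emits an observation $Y_t$, and the agent draws $A_t$ from $\mu(\cdot|Y_t,\theta_t)$, where $\theta_t\in\mathbb R^d$. The reward $R_t\in[0,1]$ and the next state are drawn from a law depending on $(X_t,A_t)$. Let $\mathcal F_t$ be the history up to and including $X_t$. We assume:

* $\log\mu$ has bounded derivatives in $\theta$ of orders one to four, as it does for a softmax with bounded features.
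* With $\theta$ frozen, the state converges geometrically to a stationary law, uniformly in $\theta$ and in the initial state.

The fundamental matrix of the chain is then bounded. Differentiating it and the stationary law shows that both have bounded derivatives up to order four. So does the average reward $\bar r(\theta)$.

Write $\mathbf E_\theta$ for stationary expectation at frozen $\theta$. The score $\zeta_t=\nabla\log\mu(A_t|Y_t,\theta_t)$ is a bounded martingale difference. Put

$$g=\nabla\bar r,\qquad F=\mathbf E_\theta[\zeta\zeta^\top],\qquad Q=g^\top Fg .$$

A subscript $t$ denotes evaluation at time $t$, and $\Delta$ denotes a forward difference. Let $h_\theta$ solve the Poisson equation for the reward. Then the reward noise $n_t=R_t-\bar r_t$ satisfies

$$n_t=m_t+h_t(X_t)-h_t(X_{t+1}),\tag{1}$$

where $m_t$ is a bounded martingale difference. Differentiating the Poisson equation gives the policy-gradient formula $g=\mathbf E_\theta[\zeta m]$. By Cauchy–Schwarz,

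$$|g|^4\lesssim Q\lesssim|g|^2,\qquad |g|^2\lesssim\mathbf E_\theta[m^2].\tag{2}$$

An interval $I$ is *regular* if $\inf\{|g(\theta)|:\bar r(\theta)\in I\}>0$. For example, in a two-armed bandit with a logistic policy, every closed interval strictly between the two mean rewards is regular.

### 2.2 THE ON-LINE UPDATE

The learner performs

$$Z_t=\gamma Z_{t-1}+\zeta_t,\qquad B_{t+1}=B_t+\beta_t(R_t-B_t),\qquad\theta_{t+1}=\theta_t+\alpha(R_t-B_{t+1})Z_t .$$

We fix the POMDP and $\theta_0$, write $r_0=\bar r(\theta_0)$, and let the integer $H=1/(1-\gamma)$ tend to infinity. The step size is $\alpha=H^{-u}$ with $u>1/2$, so that single updates are small.

Before time 0 there is a warm-up of $H$ steps, during which $\theta$ is frozen and the trace builds up from zero. Section 4 removes the warm-up from the positive result for OLGARB. We compare four baselines.

* A *constant* baseline has $B_t=b$ and $\beta_t=0$. The choice $b=0$ is OLPOMDP.
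* The *cumulative average* has $\beta_t=1/(H+t+1)$. This is OLGARB.
* A *moving average* has $\beta_t=\beta=H^{-v}$ with $v>1$, so its memory $1/\beta$ is longer than the trace.
* The *exact* baseline is an oracle, for which $\Delta\theta_t=\alpha n_tZ_t$.

Both averages start from the mean reward of the warm-up. The central quantity is the *gap*

$$e_t=\bar r(\theta_t)-B_t .$$

With $\alpha_t=\alpha(1-\beta_t)$, the first three baselines give

$$\Delta\theta_t=\alpha_t(e_t+n_t)Z_t,\qquad\Delta B_t=\beta_t(e_t+n_t).\tag{3}$$

For the exact baseline, the first equation holds with $e_t=\beta_t=0$. In all cases $\beta_t\le1/H$ and $|\Delta\beta_t|\le\beta_t^2$.

### 2.3 AVERAGING

Constants in $\lesssim$ and $O$ do not depend on $H$ or $t$, and $\tilde O$ also hides powers of $\log H$. We write "md" for a martingale difference. A *telescoping term of size $s_t$* has the form $y_t-y_{t+1}$ with $|y_t|\lesssim s_t$.

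**Lemma 1.** *Let $V_t$ be one of $n_t$, $\zeta_tm_t$, $\zeta_t\zeta_t^\top$, $m_t^2$, with stationary mean $\bar V(\theta)$. If $\psi_t$ is $\mathcal F_t$-measurable, then $\psi_t(V_t-\bar V_t)$ is the sum of an md and a telescoping term, both of size $|\psi_t|$, and an error $O(|\Delta\psi_t|+|\psi_t||\Delta\theta_t|)$. For $V_t=n_t$ the md is $\psi_tm_t$.*

*Proof.* As in (1), $V_t-\bar V_t=\text{md}+q_t(X_t)-q_t(X_{t+1})$, where the Poisson solution $q_\theta$ is bounded and Lipschitz in $\theta$. Take $y_t=\psi_tq_t(X_t)$. ∎

An event has *overwhelming probability* if it fails with probability $O(H^{-j})$ for every $j$. Fix a sufficiently large $J$. By Azuma's inequality, with overwhelming probability $|Z_{t-1}|\le\sqrt H\log H$ for all $t\le H^J$. Except in Section 3.4.3, every stopping time is truncated at $H^J$ and at the first failure of this bound.

For the two averages, Lemma 1 and Azuma's inequality give $e_0=O_P(H^{-1/2})$, and $|e_0|\le H^{-1/2}\log H$ with overwhelming probability.

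## 3 THE OPTIMAL BASELINE

Call the learner *reliable* if, for every small enough $\epsilon>0$, the probability that $\bar r(\theta_t)$ reaches $r_0+\epsilon$ before $r_0-\epsilon$ tends to 1. Call it *unreliable* if, for every small enough $\epsilon>0$, the probability that it reaches $r_0-\epsilon$ first stays bounded away from 0.

**Theorem 1 (step size).** *Suppose that some neighborhood of $r_0$ is regular.*

*(a) With a constant baseline $b\ne r_0$, the learner is reliable if $u>2$ and unreliable if $u\le2$. When $u>2$, the probability of gaining $\epsilon$ within $o(1/\alpha)$ steps tends to 0.*

*(b) With the constant baseline $r_0$, the cumulative average, or any moving average, it is reliable if $u>3/2$ and unreliable if $u<3/2$.*

*(c) With the exact baseline, it is reliable if $u>1$.*

Thus reliable learning with a wrong constant takes at least $H^2$ steps. Part (b) seems to say that an average needs $H^{3/2}$ steps. The next theorem shows that it needs far fewer. Let $T_r$ be the first time that the moving average of the rewards, $B_t$, reaches $r$.

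**Theorem 2 (learning time).** *Let $r>r_0$, and suppose that some neighborhood of $[r_0,r]$ is regular. Use a moving average, with $3/2<u<2$. Then, in probability,*

$$\frac{\log T_r}{\log H}\longrightarrow\begin{cases}u,&v<2u-2,\\ v,&v>2u-2.\end{cases}$$

*In both cases $\min_{t\le T_r}\bar r(\theta_t)\ge r_0-o_P(1)$ and $\bar r(\theta_{T_r})\ge r-o_P(1)$.*

The best memory is therefore just above $(\alpha H)^{-2}$. As the memory is lengthened past this value, the learning time drops from $H^u$ to about $H^{2u-2}$.

Taking $u$ near $3/2$ gives a learning time of $H^{1+\eta}$ for any $\eta>0$. The exponent 1 is the best possible for a reliable average, because reliability forces $u\ge3/2$, and then $|\theta_t-\theta_0|=\tilde O(t/H)$.

The speed-up also has a global form, which needs no regular interval.

**Theorem 3 (global bound).** *Use a moving average with $3/2<u\le2$ and $2u-2<v<2u-3/2$. Let $T$ be at most a fixed power of $H$, and let $\eta>0$. For large $H$,*

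$$\frac1T\sum_{t<T}\mathbf E\,Q(\theta_t)\le H^\eta\left(\frac1{\beta T}+\frac{\beta}{(\alpha H)^2}\right).$$

*With overwhelming probability, $\bar r(\theta_t)\ge\max_{s\le t}B_s-(1+\beta T)H^{-1/2+\eta}$ for all $t\le T$.*

By (2), the first bound controls the true gradient. It has the form of the usual bound for stochastic gradient ascent (Ghadimi and Lan, 2013), with the gain $\beta$ of the baseline in the role of the learning rate. For $T=H^s$ with $1<s<2$, tuning gives $\sqrt{H/T}$, up to an arbitrarily small power of $H$.

### 3.1 MOTIVATION OF THE THEOREMS

This subsection is heuristic and is not used in the proofs. By (3),

$$\Delta e_t\approx\alpha|g_t|^2+\alpha(g_t\cdot Z_t)\,e_t-\beta e_t+\text{reward noise}.$$

The second term multiplies the gap, so it cannot change the sign. It makes $\log|e_t|$ a random walk with time scale $(\alpha H)^{-2}$. Over that time the gradient adds about $1/(\alpha H^2)$ to the gap, and the reward noise adds about $\pm H^{-1/2}$. Hence the gradient decides the sign when $\alpha\ll H^{-3/2}$.

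Once the sign is positive, large fluctuations of the gap are improvements in the policy. A baseline with $\beta\gg(\alpha H)^2$ closes the gap before it can grow. A slower baseline lets it grow, and rises beneath it.

### 3.2 THE DRIFT OF THE GAP

For a function of $(\theta,B)$, let $\mathcal D=\alpha_tZ_t\cdot\nabla+\beta_t\partial_B$, where $\nabla$ acts on $\theta$. By (3), its increment is $(e_t+n_t)\mathcal D$ applied to it, up to a Taylor remainder. We first extract the gradient from the part containing $n_t$.

**Lemma 2.** *Let $f(\theta,B)$ be smooth, let $\psi_t=\mathcal Df_t$, and let $\psi_t^\circ=\psi_t-\alpha_t\zeta_t\cdot\nabla f_t$. Up to an md and a telescoping term of size $|\psi^\circ_t|+\alpha|\nabla f_t|$,*

$$n_t\psi_t=\alpha_t\,g_t\cdot\nabla f_t+O\Big(|\psi^\circ_{t+1}-\psi_t|+\alpha|\Delta\nabla f_t|+(|\psi_t|+\alpha|\nabla f_t|)|\Delta\theta_t|\Big).$$

*Proof.* The variable $\psi^\circ_t$ is $\mathcal F_t$-measurable, so (1) gives

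$$n_t\psi_t=\text{md}+\alpha_t\nabla f_t\cdot\zeta_tm_t+\psi^\circ_th_t(X_t)-\psi_th_t(X_{t+1}).$$

Replace the last product by $\psi^\circ_{t+1}h_{t+1}(X_{t+1})$, and apply Lemma 1 to $\zeta_tm_t$, whose stationary mean is $g$. ∎

Note that $\psi^\circ_{t+1}$ contains $\gamma Z_t$ where $\psi_t$ contains $Z_t$. No new score enters their difference.

Now let $u>3/2$, and consider any of the first three baselines. Fix $0<\delta<\frac1{10}\min(u-\frac32,\frac12)$, which we decrease further when needed. Set

$$\chi=\alpha H^{3/2},\qquad\Lambda=\alpha^2H^2+\alpha,\qquad\omega=H^{-1/2+\delta},\qquad\omega'=H^\delta\omega,\qquad w=\sqrt{\omega^2+e^2}.$$

Thus $\chi\le H^{-10\delta}$. For a fixed real $p\neq0$, our test function is

$$f=\Big(\frac{w+e}{\omega}\Big)^p,\qquad\text{which satisfies}\qquad\frac{df}{de}=\frac{pf}{w}.$$

**Lemma 3 (drift).** *Define*

$$D=\frac{\alpha|g|^2-\beta_te}{w}+\frac{\alpha^2H^2}{2}\Big(pQ+\frac{e^2}{w}\operatorname{tr}(F\nabla^2\bar r)\Big),\qquad U=\frac{\alpha|g|^2}{w}+\beta_t+\alpha^2H^2Q+\Lambda w .$$

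*Uniformly over stopping times $\tau$,*

$$\Big|\mathbf E\Big[f_\tau-f_0-\sum_{t<\tau}pf_tD_t\Big]\Big|\le o(1)\,\mathbf E\Big[f_0+f_\tau+\sum_{t<\tau}f_tU_t\Big].\tag{4}$$

The proof occupies the rest of this subsection. Call a sequence *negligible* if the absolute value of its expected sum over $t<\tau$ obeys the bound in (4). Write $\simeq$ for equality up to a negligible sequence. Martingale differences, telescoping terms of size $o(f_t)$, and errors $\tilde O(H^{-\delta}f_tU_t)$ are all negligible.

#### 3.2.1 Sizes

The errors must remain small near critical points of $\bar r$, so we keep track of factors of $|g|$. Put

$$\Gamma=|g|+\sqrt w,\qquad\ell=w/\Gamma,\qquad\lambda=\alpha\sqrt H/\ell+\beta_t/w .$$

Say that $\Phi(\theta,B)$ has *size* $s$ if $|\nabla^j\partial_B^i\Phi|\lesssim s\,\ell^{-j}w^{-i}$ for $i+j\le2$. Since $\ell\le\sqrt w\le\Gamma\lesssim1$, the functions $e$, $g$ and $\nabla^2\bar r$ have sizes $w$, $\Gamma$ and $1$. A function of $e$ whose $j$th derivatives are $O(sw^{-j})$ has size $s$. In particular $f$ has size $f$. Sizes multiply.

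Every size used below is a power of $H$ times powers of $f$, $w$ and $\Gamma$. Along one update these change by a factor $1+o(1)$, because $|\Delta\theta_t|+|\Delta B_t|=o(\omega)$.

We will use the estimates

$$\lambda\lesssim H^{-1/2},\qquad\lambda^2+\chi\Gamma\lambda/\sqrt H\lesssim H^{-\delta}U.\tag{5}$$

The first follows from $w\ge\omega$. In the second, the left side is $O(\chi\alpha\Gamma^2/w+H^{-\delta}\beta_t)$. Moreover $\Gamma^2/w\lesssim|g|^2/w+1$, and $\chi\alpha=H^{-\delta}\alpha^2H^2\omega\le H^{-\delta}\Lambda w$.

Let $P$ be a polynomial of degree at most two in $Z/\sqrt H$, with coefficients of size $s$. We claim that, up to an md and a telescoping term of size $\tilde O(s\lambda)$,

$$P_{t+1}(Z_t)-P_t(Z_t)=e_t\,\mathcal DP_t(Z_t)+\tilde O(s\lambda/\sqrt H).\tag{6}$$

Indeed, the Taylor remainder is $\tilde O(s\lambda^2)$, so it remains to treat $n_t\mathcal DP_t(Z_t)$. The trace changes by $O(1)$ per step. Replacing $Z_t$ by $Z_{t-1}$ throughout $\mathcal DP_t(Z_t)$ therefore costs $\tilde O(s\lambda/\sqrt H)$. The resulting weight is $\mathcal F_t$-measurable, is $\tilde O(s\lambda)$, and has increments $\tilde O(s\lambda(H^{-1/2}+\lambda+\beta_t))$. Lemma 1 now gives (6).

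By (5), the error in (6) is negligible whenever $s\lesssim\chi\Gamma f$.

#### 3.2.2 The Gradient Term

We have $\Delta f_t=(e_t+n_t)\mathcal Df_t+\tilde O(f\lambda^2)$. In Lemma 2, the telescoping term has size $\tilde O(f\lambda)$. The error there is

$$\tilde O\Big(f\lambda^2+\frac{\alpha f|g|}{w\sqrt H}\Big),$$

where the second part comes from $1-\gamma=1/H$. Both parts are negligible, since $|g|/\sqrt H\le H^{-\delta}(|g|^2+w^2)$. Replacing $\alpha_t$ by $\alpha$ is also negligible. Hence

$$\Delta f_t\simeq pf\,\frac{\alpha|g|^2-\beta_te}{w}+\alpha W_t\cdot Z_t,\qquad W=e\nabla f=pf\frac ew\,g .\tag{7}$$

#### 3.2.3 The Feedback Term

The trace satisfies $Z_t=H\zeta_t-(H-1)(Z_t-Z_{t-1})$. Therefore

$$W_t\cdot Z_t=\text{md}+(H-1)(W_t\cdot Z_{t-1}-W_{t+1}\cdot Z_t)+(H-1)\,\Delta W_t\cdot Z_t .\tag{8}$$

After multiplication by $\alpha$, the telescoping term has size $\tilde O(\chi f)$. Apply (6) to $P=\alpha(H-1)W\cdot Z$, which has size $\chi\Gamma f$. The terms of $e\,\mathcal DP$ that contain $\beta_t$ are $\tilde O(\chi\beta_tf)$. So

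$$\alpha W_t\cdot Z_t\simeq\alpha^2(H-1)Z_t^\top M_tZ_t,\qquad M=e\nabla W=M^{(1)}gg^\top+M^{(2)}\nabla^2\bar r,\tag{9}$$

where

$$M^{(1)}=pf\Big(\frac{pe^2}{w^2}+\frac{e\omega^2}{w^3}\Big)=p^2f+O\Big(\frac{f\omega}{w}\Big),\qquad M^{(2)}=pf\frac{e^2}{w}.$$

We now average the quadratic form. The argument applies to any $M$ of the form (9) in which $M^{(1)}$ and $M^{(2)}$ are functions of $e$ of sizes $f$ and $fw$. The trace recursion gives

$$(1-\gamma^2)Z_t^\top M_tZ_t=\text{md}+\zeta_t^\top M_t\zeta_t+\gamma^2\big(Z_{t-1}^\top M_tZ_{t-1}-Z_t^\top M_{t+1}Z_t\big)+\gamma^2Z_t^\top\Delta M_tZ_t .$$

Multiply by $\alpha^2(H-1)/(1-\gamma^2)=(1+o(1))\alpha^2H^2/2$. The telescoping term then has size $\tilde O(\chi^2f)$. Lemma 1 replaces $\zeta^\top M\zeta$ by $\operatorname{tr}(MF)$, which is $O(f(Q+w))$. The error in doing so is $\tilde O(\alpha^2H^2f\Gamma^2\lambda)$, which is negligible by (5).

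For the last term, apply (6) to $P=\alpha^2H^2Z^\top MZ$, which has size $\chi^2\Gamma^2f$. Write $\xi_t=g_t\cdot Z_t$. Differentiating $M$ gives

$$|e\,\mathcal DP|\lesssim\alpha^3H^2f\big(|\xi|^3+w|\xi||Z|^2+w^2|Z|^3\big)+\tilde O(\chi^2\beta_tf)\le\tilde O(\chi)\big(\alpha^2Hf\xi^2+fU\big).$$

We have shown that

$$\alpha^2(H-1)Z^\top MZ\simeq\tfrac12\alpha^2H^2\operatorname{tr}(MF)+o(1)\,\alpha^2Hf\xi^2 .\tag{10}$$

First take $M=fgg^\top$, so that the left side is $\alpha^2(H-1)f\xi^2$. It follows that $\mathbf E\sum_{t<\tau}\alpha^2Hf\xi^2$ is at most a constant times the expectation on the right of (4). The last term of (10) is therefore negligible.

Now take the $M$ of (9). Replacing $M^{(1)}$ by $p^2f$ costs $O(\alpha^2H^2fQ\omega/w)=O(\chi H^\delta f\alpha|g|^2/w)$, which is negligible. Combining (7), (9) and (10) proves Lemma 3. ∎

### 3.3 THE BASELINE AS A FLOOR

**Lemma 4.** *Let $u>3/2$ and $|e_0|\le\omega$, and let $\tau$ be a stopping time. Each conclusion below holds for all $t\le\tau$, with overwhelming probability.*

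*(i) Suppose that $|g_t|$ is bounded below by a positive constant whenever $t<\tau$ and $|e_t|\le\omega'$. Alternatively, suppose that the gain is constant and $\Lambda\omega'=o(\beta)$. Then $e_t>-\omega'$.*

*(ii) Suppose that the gain is constant and $\Lambda=o(\beta)$. Then $e_t<H^\delta\max(\omega,\alpha/\beta)$.*

*Proof.* In each case, stop also at the first violation.

(i) Take $p=-K$. Suppose that $-\omega'<e\le-\omega$. Then $-\beta_te/w\ge\beta_t/\sqrt2$. Also $\alpha^2H^2Q=o(\alpha|g|^2/w)$, because $\alpha H^2\omega'=\chi H^{2\delta}\to0$. Either hypothesis gives $\Lambda w=o(\alpha|g|^2/w+\beta_t)$, the first because $\Lambda\omega'^2=o(\alpha)$. Hence $pD+o(1)U\le0$ in this range.

When $e>-\omega$, the quantities $f$, $D$ and $U$ are all $O(1)$. Lemma 3 therefore gives $\mathbf Ef_\tau\lesssim H^J$. At a violation $f\ge H^{K\delta}$, and $K$ is arbitrary.

(ii) Take $p=K$, and let $\omega''=\max(\omega,\alpha/\beta)$. When $e$ exceeds a large multiple of $\omega''$, the term $-\beta e/w$ dominates, and $pD+o(1)U\le0$. Elsewhere $f\lesssim(\omega''/\omega)^K$. At a violation $f\ge(H^\delta\omega''/\omega)^K$, and we conclude as before. ∎

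We call these bounds the *floor* and the *ceiling*.

The floor limits how far the baseline can fall. Suppose that $e_t>-\omega'$ for $t<\tau$, and put $S=\omega'\,\mathbf E\sum_{t<\tau}\beta_t$. Since $\beta_t$ and $|\Delta\theta_t|$ are at most $\omega'$, Lemma 1 gives

$$\mathbf E\Big|\sum_{t<\tau}\beta_tn_t\Big|\lesssim H^{-1}+\sqrt S+S .\tag{11}$$

Now $B_\tau-B_0=\sum_{t<\tau}\beta_t(e_t+n_t)$ is bounded, and $w_t\le e_t+3\omega'$. Consequently

$$\mathbf E\sum_{t<\tau}\beta_tw_t\lesssim1+S,\qquad\text{and}\qquad B_\tau\ge B_0-o_P(1)\ \text{ if }S\to0 .\tag{12}$$

When the gap stays small on both sides, the reward rises at the rate of ordinary gradient ascent.

**Lemma 5.** *Use the exact baseline with $u>1$, or a moving average with $v\le u-1/2$. Let $\tau$ be the exit time of $\bar r_t$ from a regular interval with $r_0$ in its interior. With probability tending to 1, the exit is at the top. Moreover $\alpha\tau$ is bounded away from $0$ and $\infty$ in probability. For the moving average, $|e_t|<\omega'$ for all $t\le\tau$ with probability tending to 1.*

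*Proof.* For the moving average we have $u>3/2$, $\Lambda=o(\beta)$ and $\alpha/\beta\le\omega$. So Lemma 4 gives $|e_t|<\omega'$, and we stop if this fails.

Let $\varphi$ be a fixed smooth function, and apply Lemma 2 to $\varphi(\bar r)$. The errors, including the Taylor remainder, are $\tilde O(\alpha^2H+\alpha/\sqrt H)=o(\alpha)$.

For the moving average there is also the term $\alpha_tW\cdot Z$, where now $W=e\,\varphi'(\bar r)g$ has size $w$. Apply (8), and then (6) with $s=\chi w$. Up to an md and a telescoping term of size $o(1)$, this term is

$$\tilde O(\chi w^2\lambda)+o(\alpha)=\alpha\,\tilde O\big(H^{2\delta}(\chi+\beta H)\big)+o(\alpha)=o(\alpha)$$

for small $\delta$. In both cases, for every stopping time $\tau'\le\tau$,

$$\mathbf E\,\varphi(\bar r_{\tau'})=\varphi(r_0)+\alpha\,\mathbf E\sum_{t<\tau'}\big(\varphi'(\bar r_t)|g_t|^2+o(1)\big)+o(1).$$

Take $\varphi(y)=\exp(-K(y-r_0))$. This gives $\mathbf E\tau\lesssim1/\alpha$, and letting $K$ grow excludes an exit at the bottom. Next take $\varphi(y)=(y-r_0)^2$. This shows that an exit by time $t$ has probability $O(\alpha t)+o(1)$. ∎

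### 3.4 PROOF OF THEOREM 1

Part (c) follows from Lemma 5. For the other parts, take $\epsilon$ small enough that $[r_0-2\epsilon,r_0+2\epsilon]$ is regular. By (2), $Q$ has a positive lower bound there, which can be chosen independently of $\epsilon$.

#### 3.4.1 A Wrong Constant, $u>3/2$

Take $\epsilon<|e_0|/4$, and let $\tau$ be the exit time of $\bar r_t$ from $(r_0-\epsilon,r_0+\epsilon)$. Before $\tau$, both $w$ and $f/f_0$ are of constant order.

Take $p=-K$. Then $f/f_0$ tends to a constant below 1 at the top of the interval. At the bottom it tends to a constant above 1, which grows without bound with $K$.

If $u>2$, then $\alpha^2H^2=o(\alpha)$, so $pD+o(1)U\le-c\alpha$ for some $c>0$. Lemma 3 gives $\mathbf E\tau\lesssim1/\alpha$ and $\mathbf Ef_\tau\le(1+o(1))f_0$. Letting $K$ grow proves reliability. With $p=K$ and $t=o(1/\alpha)$, the lemma gives $\mathbf Ef_{\tau\wedge t}\le(1+o(1))f_0$. Letting $K$ grow again proves the claim about time.

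If $3/2<u\le2$, then $\alpha\le\alpha^2H^2$. With $p=-K$ and $K$ large, the term in $p^2Q$ dominates, so $pD-o(1)U\ge\alpha^2H^2$. Hence $\mathbf E\tau\lesssim(\alpha H)^{-2}$ and $\mathbf Ef_\tau\ge(1-o(1))f_0$. The probability of an exit at the bottom is therefore bounded away from 0.

#### 3.4.2 The Baselines of Part (b), $u>3/2$

Lemma 5 covers moving averages with $v\le u-1/2$. For the remaining baselines, let $\tau$ be the first time that

$$\bar r_t\ge r_0+\epsilon,\qquad\text{or}\qquad B_t\le r_0-\epsilon/2,\qquad\text{or}\qquad e_t\le-\omega' .$$

Before $\tau$ we have $|\bar r_t-r_0|<\epsilon$ and $w_t\le2\epsilon$. Lemma 4 excludes the third alternative.

Take $p=1$. For small $\epsilon$, the term $Q$ in $D$ dominates the Hessian term. Hence $D-o(1)U\ge c\alpha/w-2\beta_t$ for some $c>0$. Above the floor,

$$H^{-2\delta}/4\le(w+e)/w\le2 .$$

Multiplying (4) by $\omega$ and using (12), we obtain

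$$\alpha H^{-2\delta}\,\mathbf E\tau\lesssim1+\mathbf E\sum_{t<\tau}\beta_tw_t\lesssim1+S.\tag{13}$$

For the constant $r_0$ and the cumulative average, $S\lesssim\omega'\log H\to0$. For a moving average with $v>u-1/2$, (13) gives

$$S=\omega'\beta\,\mathbf E\tau\lesssim H^{u-v-1/2+4\delta}(1+S),$$

so again $S\to0$ when $\delta$ is small.

Now (12) excludes the second alternative, and (13) excludes truncation at $H^J$. The first alternative has probability tending to 1.

#### 3.4.3 Large Step Sizes

It remains to treat a wrong constant with $u\le3/2$, and the baselines of part (b) with $u<3/2$. Put $\kappa=\alpha\sqrt H\to0$ and $z_t=Z_t/\sqrt H$. Let $\sigma=-\operatorname{sign}(e_0)$ for a wrong constant, and let $\sigma=1$ otherwise.

By Lemma 1 and the martingale central limit theorem, $z_{-1}$ converges to a centered Gaussian whose covariance is a positive multiple of $F(\theta_0)$. Since $Q(\theta_0)>0$, there is a $K$ for which the event

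$$1\le\sigma\,g_0\cdot z_{-1}\le2,\qquad|z_{-1}|\le K$$

has probability bounded below. Condition on this event.

Choose $\rho\in(0,1)$ so that $2/3\le\sigma\,g(\theta)\cdot z\le5/2$ whenever $|\theta-\theta_0|\le2\rho$ and $|z-z_{-1}|\le2\rho$. Neither $K$ nor $\rho$ depends on $\epsilon$. Let $\tau$ be the first time that $|\theta_t-\theta_0|>\rho$ or $|z_{t-1}-z_{-1}|>\rho$. We cap it at a time $N\lesssim\kappa^{-1}\log^2H$, chosen below.

Since $z_t-z_{t-1}=\zeta_t/\sqrt H-z_{t-1}/H$, Doob's inequality shows that the trace causes the stop with probability $O(N/H)$.

Put $k_t=\alpha_tg_t\cdot Z_t-\beta_t$ and $k_{-1}=\alpha g_0\cdot Z_{-1}$. Before $\tau$,

$$\kappa/2\le\sigma k_t\le3\kappa,\qquad|k_t-k_{t-1}|\lesssim\alpha+\kappa^2,\qquad\Delta e_t=k_t(e_t+n_t)+O(\kappa^2).\tag{14}$$

Apply Lemma 1 to the weights $k_t$ and $\alpha_tZ_t$, delayed by one step. The partial sums of $k_tn_t$ and of $\alpha_tn_tZ_t$ are then uniformly $O_P(\kappa\sqrt N+N(\alpha+\kappa^2))=o_P(1)$. Hence, uniformly in $t\le\tau$,

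$$e_t-e_0=\sum_{s<t}k_se_s+o_P(1),\qquad|\theta_t-\theta_0|\le2(K+2)\sum_{s<t}|k_se_s|+o_P(1).\tag{15}$$

*A wrong constant.* Take $N=\lceil8\epsilon/(\kappa|e_0|)\rceil=O(\epsilon H)$. For small $\epsilon$, the trace causes the stop with probability at most $1/2$.

While $|e_t-e_0|\le\epsilon$, we have $k_te_t\le-\kappa|e_0|/4$. By (15), the gap then decreases monotonically up to $o_P(1)$, and $\theta$ moves by at most $2(K+2)\epsilon+o_P(1)<\rho$. Unless the trace causes the stop, the gap has fallen by $\epsilon$ before time $N$. This proves unreliability.

*The baselines of part (b).* Take $N=\lceil\kappa^{-1}\log^2H\rceil=o(H)$. The trace then causes the stop with vanishing probability, and $B_t=r_0+o_P(1)$ throughout.

Put $\Pi_t=\prod_{s=0}^{t-1}(1+k_s)$ and $\psi_t=k_{t-1}/\Pi_t$. Solving (14) gives

$$e_t/\Pi_t=e_0+\sum_{s<t}\psi_{s+1}n_s+O(\kappa).$$

We have $\Pi_t\ge(1+\kappa/2)^t$. Because $\kappa H\to\infty$, it follows that

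$$\sum_{s<\tau}\big(|\Delta\psi_s|+\psi_s|\Delta\theta_s|\big)\lesssim\alpha/\kappa+\kappa=H^{-1/2}+\kappa=o(\sqrt\kappa).$$

Likewise $e_0=o_P(\sqrt\kappa)$. So Lemma 1 gives, uniformly in $t\le\tau$,

$$e_t/\Pi_t=L_t+o_P(\sqrt\kappa),\qquad L_t=\sum_{s<t\wedge\tau}\psi_sm_s .$$

The increments of the martingale $L$ are $O(\kappa(1+\kappa/2)^{-s})$, so $\mathbf EL_\infty^4\lesssim\kappa^2$.

For a small constant $c_0$, the parameter cannot move by $\rho$ in $c_0/\kappa$ steps, and $\psi_s\gtrsim\kappa$ during those steps. Lemma 1 for $m_s^2$, together with (2), then gives $\mathbf EL_\infty^2\gtrsim\kappa$.

By Hölder's inequality $\mathbf E|L_\infty|\gtrsim\sqrt\kappa$. As $L_\infty$ has mean zero, the Paley–Zygmund inequality for its negative part gives

$$\mathbf P(L_\infty\le-3c\sqrt\kappa)\ge2c$$

for some $c>0$. By Doob's inequality there is a $C$ such that $|L_t-L_\infty|\le c\sqrt\kappa$ for all $t\ge C/\kappa$, except with probability $c$.

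For $t\le C/\kappa$ the gap is uniformly $O_P(\sqrt\kappa)$. With probability at least $c-o(1)$, we also have

$$e_t\le-c\sqrt\kappa\,\Pi_t\qquad\text{for }C/\kappa\le t\le\tau .$$

On this event $\tau<N$, because the gap is bounded and $\sqrt\kappa(1+\kappa/2)^N\to\infty$. Thus, outside an event of vanishing probability, the parameter has moved by $\rho$. By (15),

$$\rho\le2(K+2)|e_\tau|+o_P(1).$$

So the reward has fallen by a fixed amount without having risen by more than $o_P(1)$. This completes the proof of Theorem 1. ∎

### 3.5 PROOFS OF THEOREMS 2 AND 3

Both speed-ups follow from one inequality. Let $3/2<u\le2$ and $v>2u-2$, so that $\beta\le\Lambda\le2\alpha^2H^2$. Suppose that the floor holds before $\tau$.

Take a small $p>0$. Then $H^{-p\delta}\lesssim f\lesssim H^{p/2}$, and

$$pD-o(1)U\ge\tfrac14p^2\alpha^2H^2Q-O(\beta+\Lambda w).$$

By (12), $\mathbf E\sum_{t<\tau}w_t\lesssim1/\beta+\omega'\mathbf E\tau$. Lemma 3 therefore yields

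$$\mathbf E\sum_{t<\tau}(Q_t+w_t)\lesssim H^p\Big(\frac1\beta+\Big(\frac\beta\Lambda+\omega'\Big)\mathbf E\tau\Big).\tag{16}$$

*Proof of Theorem 2.* Take any $\epsilon>0$ for which $[r_0-2\epsilon,r+\epsilon]$ is regular. If $v\le u-1/2$, the result follows from Lemma 5. Use the interval $(r_0-\epsilon,r+\epsilon)$ for the upper bound on $T_r$, and an interval ending below $r$ for the lower bound.

Otherwise, let $\tau$ be the first time that $B_t$ leaves $(r_0-\epsilon,r)$ or the floor fails. Lemma 4(i) applies, because $\bar r_t$ lies in the regular interval whenever $t<\tau$ and $|e_t|\le\omega'$.

Suppose that $v>2u-2$. Before $\tau$, either $w_t\ge\epsilon$ or $\bar r_t$ lies in the regular interval. Hence $Q_t+w_t\gtrsim1$. For small $p$, (16) gives $\mathbf E\tau\lesssim H^p/\beta$, and so $S\lesssim H^p\omega'\to0$. By (12), $\tau=T_r$ with probability tending to 1. Conversely, $|\Delta B_t|\le\beta$ gives $T_r\gtrsim1/\beta$. Since $p$ is arbitrarily small, the exponent is $v$.

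Suppose that $u-1/2<v<2u-2$. Then $\Lambda=o(\beta)$, so for small $\delta$ the ceiling gives $e_t<H^\delta\alpha/\beta=o(1)$. Stop also if this fails. Now $w_t=o(1)$, so the derivation of (13) applies. It gives $S\to0$ and $\mathbf E\tau\lesssim H^{2\delta}/\alpha$, and again $\tau=T_r$ with probability tending to 1. Conversely, the ceiling and (11) give

$$B_\tau-B_0\le H^\delta\alpha\tau+o_P(1).$$

Since $\delta$ is arbitrarily small, the exponent is $u$.

The claims about $\bar r(\theta_t)$ follow from the floor, because $\epsilon$ is arbitrarily small. ∎

*Proof of Theorem 3.* Since $v<2u-3/2$, we have $\Lambda\omega'=o(\beta)$ for small $\delta$. By Lemma 4(i), the floor holds up to time $T$ with overwhelming probability. Apply (16) with $p<\eta$, stopping at $T$ or at a failure of the floor. As $\omega'\le\beta/\Lambda$, this gives the first claim.

By Lemma 1 and Azuma's inequality, with overwhelming probability the partial sums of $\beta n_t$ up to time $T$ are

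$$\tilde O(\beta\sqrt T+\beta T\alpha\sqrt H)=\tilde O\big((1+\beta T)\omega'\big).$$

Together with the floor, this gives $B_t\ge B_s-\tilde O((1+\beta T)\omega')$ for $s\le t\le T$. Finally $\bar r_t>B_t-\omega'$, and we take $2\delta<\eta$. ∎

## 4 ALGORITHMS

Theorem 2 calls for one change to OLGARB: the memory of the baseline should be tied to the step size and the trace length. Figure 1 shows the resulting algorithm. It crosses any regular range of rewards in $H^{1+3\eta+o(1)}$ steps. In that time, exact gradient ascent with the same $\alpha$ would move the parameter by only $H^{-1/2+2\eta+o(1)}$, which tends to zero.

> **OLGARB with matched memory.**
>
> Parameters: the discount factor $\gamma=1-1/H$, and $0<\eta<1/4$.
>
> 1. Set $\alpha=H^{-3/2-\eta}$ and $\beta=H^{-\eta}(\alpha H)^2$.
> 2. Act for $H$ steps with $\theta$ fixed, accumulating the trace $Z$. Set $B$ to the mean reward received.
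> 3. At every later step, with score $\zeta$ and reward $R$:
>
>    $Z:=\gamma Z+\zeta$
>
>    $B:=B+\beta(R-B)$
>
>    $\theta:=\theta+\alpha(R-B)Z$

Figure 1: The on-line update, with a baseline memory just above $(\alpha H)^{-2}$.

The published OLGARB has no warm-up, and it too is reliable when $u>3/2$. To see this, let $\varrho$ be the largest displacement of $\theta$ during its first $H$ steps. With overwhelming probability, Lemma 1 and Azuma's inequality give, for $1\le t\le H$,

$$\sum_{s<t}n_s=\tilde O(\sqrt t),\qquad\sum_{s<t}\alpha_sn_sZ_s=\tilde O(\alpha H).$$

The first estimate gives $|e_t|\le O(\varrho)+\tilde O(t^{-1/2})$. The second, with (3), then gives $\varrho\le\tilde O(\alpha H)+\tilde O(\chi)\varrho$. So $\varrho=\tilde O(\alpha H)$.

After $H$ steps, therefore, the parameter is $\theta_0+o(1)$ and the gap is at most $\omega$ in absolute value. Apart from the bound on the trace, this is all that Section 3.4.2 used.

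## 5 CONCLUSION

An average-reward baseline makes on-line learning quadratically faster in the length of the trace. It raises the threshold step size from $H^{-2}$ to $H^{-3/2}$, which accounts for half of the gain in the exponent. The other half comes from feedback between the policy and a baseline that lags behind it, and it appears only when the memory of the baseline exceeds $(\alpha H)^{-2}$. The gradient then determines the sign of the gap, and the noise of the trace moves the policy.

These results concern the on-line rule, for a fixed POMDP, as $\gamma\to1$. The constants depend on the mixing time, and the lower bounds do not apply to methods that freeze the policy between batches. Unreliability was proved with the warm-up in place. We have not settled the boundary case $u=3/2$ of Theorem 1(b), or the case $v=2u-2$ of Theorem 2.
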